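# Sharp Limits of Survey Weighting for Replicating Instrumental Variable Estimates Across Studies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A local average treatment effect (LATE) found in one study can be checked by re-weighting a second study to the compliers of the first. When compliance differs, the weights must include the reciprocal of the second study's compliance rate. We determine how well this can be done by estimators that are linear in the outcomes, with weights learned without outcomes. We assume bounded outcomes and $K\to\infty$ covariate strata, none dominant and each of effective size at least $(\log K)^2$. The first study has a strong instrument, and the second has first-stage strength at least $S\le\log K$ in every stratum.

With bounded weights and $S\to\infty$, the worst-case mean squared error is at least $\exp\{-(\pi^2/4+o(1))S\}$. Nonnegative bounded weights come arbitrarily close to this exponent, up to a parametric term of order $1/(KS)$. The threshold for the parametric rate is therefore $S=(4/\pi^2)\log K$. With nonnegative weights of any size and $1/\log K\ll S\ll\log K$, the optimal error is $\exp\{-(\pi+o(1))\sqrt{2S\log K}\}$. Unrestricted estimators do better than both classes, and can be consistent exactly when $S(\log K)^3\to\infty$.

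## 1 Introduction

An instrumental variable (IV) finding gains credibility when a second cohort reproduces it. The comparison is delicate because each cohort identifies an effect only for its own compliers [2]. In Mendelian randomization, for example, a variant may shift lipid levels strongly in one cohort and weakly in another, by amounts that depend on age and medication. The two LATEs can then differ even if every subgroup effect is the same.

Zawadzki and Gillen [1] proposed a survey weighted LATE (SWLATE) for this comparison. They learn sampling weights without using outcomes and insert them into a cross-fitted IV estimator. The weights are odds, hence nonnegative, and their main theorem requires the normalized weights to be bounded. We ask how much such an estimator can achieve when the learner is chosen as well as possible.

Re-weighting by compliance is due to Angrist and Fernández-Val [3] and Aronow and Carnegie [4], and Rudolph and van der Laan [5] transport complier effects between sites. The difficulty is that the reciprocal of a weak first stage is estimated with bias, and averaging over strata does not remove bias. The closest earlier result is that of Andrews and Armstrong [6]. With a Gaussian first stage of known sign, they use a positive unbiased estimator of the reciprocal, but the resulting IV estimator has infinite variance. Minimax bounds are available for transport without instruments [7], for average effects with many strata [8], and for policy values with many weak signals [9]. We know of no earlier work that determines the cost of keeping compliance weights bounded or nonnegative.

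We find that cost, with exact constants in the exponent, for discrete covariates and a target study with a strong instrument. The lower bounds cover every learner that does not see outcomes, including learners that pool strata. They hold even if the sampling weights and the instrument propensity score (IPS) are known, while the matching estimators know neither.

Section 2 gives the model. Section 3 treats bounded weights, and Section 4 treats nonnegative weights and unrestricted estimators. Section 5 discusses the scope of the results, and the Appendix contains the proofs.

## 2 Notation and Set-Up

Studies A and B are independent i.i.d. samples, of sizes $N_A$ and $N_B$, of $(X,Z,D,Y)$. The stratum $X$ lies in $\{1,\dots,K\}$, and the instrument $Z$ and treatment $D$ are binary. In study $s$, let $p_s(x)$ be the stratum probability and $e_s(x)$ the IPS. Define the compliance rate and the effective stratum size by
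$$\delta_s(x)=E_s[D\mid x,Z=1]-E_s[D\mid x,Z=0],\qquad n_s(x)=2N_sp_s(x)\min\{e_s(x),1-e_s(x)\}.$$
In study B, let $\gamma(x)$ be the corresponding contrast of $Y$, and let $\beta(x)=\gamma(x)/\delta_B(x)$. The target is
$$\theta=\sum_xq(x)\beta(x),\qquad q(x)=\frac{p_A(x)\delta_A(x)}{\sum_{x'}p_A(x')\delta_A(x')}.$$
If the stratum-specific LATEs agree across studies, which is Assumption 7 of [1], then $\theta$ is the LATE of study A. Since the aim is replication, no estimator uses the outcomes of study A.

The SWLATE weights study B by $p_A/p_B$, whereas $\theta$ calls for $(p_A/p_B)(\delta_A/\delta_B)$. The two give the same answer when the compliance rates are proportional, but the assumptions of [1] do not imply this. For example, take two equally likely strata in both studies, with $\beta=(0,1)$, $\delta_A=(1/4,3/4)$ and $\delta_B=(3/4,1/4)$. The SWLATE is $1/4$, while the LATE of study A is $3/4$. We therefore allow the weights to be learned from treatments and instruments as well as covariates.

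Write $\ell=\log K$ and fix $C_0\ge1$. Throughout, $K\to\infty$, $N_A,N_B\ge K\ell^2$ and $0<S\le\ell$. The model $\mathcal P$ consists of the pairs of laws satisfying the following for every $x$.

**Assumption 1 (Valid Instruments):** Both studies satisfy positivity, independence, exclusion, relevance and monotonicity given $X$ (Assumptions 1–5 of [1]), and $|Y|\le1$.

**Assumption 2 (Stratum Sizes):** $n_B(x)\ge\ell^2$, $p_B(x)\le C_0/K$ and $q(x)\le C_0/K$.

**Assumption 3 (Strong First Stage in A):** $n_A(x)\delta_A(x)^2\ge\ell^2$.

**Assumption 4 (Strength in B):** $n_B(x)\delta_B(x)^2\ge S$.

Thus $S$ bounds each stratum's concentration parameter from below. With equal strata, a balanced instrument and smallest compliance rate $\kappa$, Assumption 4 reads $N_B\kappa^2/K\ge S$. Estimators may depend on $K$, $S$ and $C_0$.

**Definition 2.1 (Weighting Estimators).** A *weighting estimator* has the form
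$$\hat\theta=W_0+\sum_{i\in B}W_i(2Z_i-1)Y_i,$$
where the $W_i$ are arbitrary, possibly randomized, functions of the $(X,Z,D)$ data of both studies. Its stratum weights are $w_x=\frac12\sum_{i:X_i=x}W_i$. It is *nonnegative* if every $w_x\ge0$. It is *$\Lambda$-bounded* if every $|w_x|\le\Lambda\bar w$, where $\bar w=\sqrt{N_B/(SK^3)}$.

The ideal stratum weight is $q(x)/\delta_B(x)$, which is at most $C_0^{3/2}\bar w$. Let $R$ be the minimax mean squared error for $\theta$ over $\mathcal P$. Let $R_\Lambda$ be the same quantity for $\Lambda$-bounded weighting estimators, and $R_\Lambda^+$ for those that are also nonnegative. We allow $1\le\Lambda\le\infty$.

## 3 Replication with Bounded Weights

All our upper bounds use one procedure, with different choices of a function $g$.

**Definition 3.1 (Sample-Splitting Procedure).** Fix $\epsilon\in(0,1/10)$.

1. In study A, compute $\hat q$ from stratum frequencies and differences in treatment means.
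2. In each stratum $x$ of study B:
   - (a) Let $k_x$ be the size of the smaller instrument arm, and put $m_x=2(1-2\epsilon)k_x$.
   - (b) Hold out $\lfloor\epsilon k_x\rfloor$ subjects from each arm. Let $\hat\gamma_x$ be their difference in mean outcomes.
   - (c) From the rest of each arm, take an independent Poisson$(m_x/2)$ number of subjects. Among those taken, let $N_+$ count the subjects with $D=Z$ and $N_-$ the others. Put $g_x=g(N_+,N_-;m_x)$.
3. Return $\hat\theta=\sum_x\hat q(x)\sqrt{m_x}\,g_x\hat\gamma_x$. Return zero instead if a step is infeasible, if some $\hat q(x)\notin[0,2C_0/K]$, or if some $m_x\notin[\ell^2/2,\,C_0N_B/K]$.

This is a weighting estimator with $w_x=\hat q(x)\sqrt{m_x}\,g_x$.

**Theorem 3.1 (Bounded Weights).** *Under Assumptions 1–4, let $S\to\infty$.*

*(a) If $\log\Lambda=o(S)$, then for an absolute constant $c>0$,*
$$R_\Lambda\ge\max\Big[\frac c{KS},\ \exp\Big\{-\Big(\frac{\pi^2}4+o(1)\Big)S\Big\}\Big].$$

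*(b) For every $\epsilon>0$ there are constants $\Lambda$ and $C$, depending only on $\epsilon$ and $C_0$, such that for large $K$,*
$$R_\Lambda^+\le\frac C{KS}+\exp\Big\{-\Big(\frac{\pi^2}4-\epsilon\Big)S\Big\}.$$

Suppose $S=a\log K$. If $a>4/\pi^2$, bounded nonnegative weights attain the parametric rate $1/(KS)$. If $a<4/\pi^2$, every bounded weighting estimator misses that rate by a power of $K$, even with signed weights as large as $K^{o(1)}\bar w$.

This limit applies to the construction of [1], with any weight learner that does not see outcomes. Use a fixed number of folds and bounded normalized weights, as in condition 7 of their theorem. Supply the true IPS, which is $1/2$ in our lower-bound examples. Trim each fold's denominator from below at a constant multiple of $\sqrt{SK/N_B}$, the order of the smallest compliance rate allowed.

Without outcome regressions, the result is $\Lambda$-bounded for a constant $\Lambda$, apart from the exponentially rare event that a stratum has more than $2C_0N_B/K$ subjects. Bounded cross-fitted outcome regressions add a conditionally centered term of variance $O(1/N_B)$ to each numerator. They move the estimate by $O\{(KS)^{-1/2}\}$ in $L^2$, so the failure for $a<4/\pi^2$ remains.

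## 4 Nonnegative Weights and Unrestricted Estimators

We next let the weights be large but keep them nonnegative.

**Theorem 4.1 (Nonnegative Weights).** *Under Assumptions 1–4, put $L=\log\min(\Lambda,K)$. If $SL\to\infty$ and $S/L\to0$, then*
$$R^+_\Lambda=\exp\{-(\pi+o(1))\sqrt{2SL}\}.$$

For orientation, consider the Gaussian limit and the unbiased weight $\{1-\Phi(T)\}/\phi(T)$ of [6], where $T$ is the standardized first stage. Discarding it when $T<-y$ gives a cap of about $e^{y^2/2}$ and a relative bias of about $\exp(-y\sqrt S-S/2)$. This corresponds to error exponents $S$ and $2\sqrt{2SL}$ in our two regimes. In both, the optimal weights gain as much as multiplying the sample size by $\pi^2/4\approx2.47$.

The next result shows that the limits above come from the restrictions on the weights.

**Theorem 4.2 (Unrestricted Estimators).** *Under Assumptions 1–4, let $S\ell^3\to\infty$. For every $\epsilon>0$ there is a constant $C$ such that, for large $K$,*
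$$\exp\{-CS^{1/4}\ell^{3/4}\}\le R\le\frac CK+\exp\{-(4\cdot3^{-3/4}-\epsilon)S^{1/4}\ell^{3/4}\}.$$

For example, at $S=(\log K)/9$ we have $R=O(1/K)$, while bounded weights have error at least $K^{-\pi^2/36-o(1)}$, about $K^{-0.27}$. The three classes also need different sample sizes for consistency.

**Corollary 4.3.** *Under Assumptions 1–4, the minimax error of each class tends to zero if and only if the condition shown holds.*

| Class | Condition | With $S=N_B\kappa^2/K$ |
|---|---|---|
| $\Lambda$-bounded weights ($\Lambda$ a large constant, $S\ge1$) | $S\to\infty$ | $N_B\kappa^2\gg K$ |
| Nonnegative weights | $S\ell\to\infty$ | $N_B\kappa^2\gg K/\log K$ |
| All estimators | $S\ell^3\to\infty$ | $N_B\kappa^2\gg K/(\log K)^3$ |

## 5 Discussion

Bounded, nonnegative weights make a re-weighted cohort easy to interpret. When compliance must be learned in many weak strata, each restriction has a cost that no choice of learner removes.

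Our results concern asymptotic mean squared error, and we make no claim about finite-sample performance or confidence intervals. The estimators use the lower bound $S$ and need a strong instrument in study A. We have not determined the exact exponent for nonnegative weights when $L$ and $S$ have the same order, and the constants in Theorem 4.2 do not match. Weights that depend on outcomes are covered only by Theorem 4.2.

## 6 Appendix

We use standard facts on outer functions, Blaschke products and harmonic measure [13]. The use of complex analysis for bias–variance bounds follows [12]. Lemma 6.3 uses a contour argument familiar from inequalities for Müntz polynomials [14], and is related to the approximation of $1/t$ by exponential sums [15]. The lower bound in Theorem 4.2 follows the moment-matching method of [10, 11]. Constants $c,C>0$ may depend on $C_0$, on $\epsilon$, and on the constant $M$ introduced below.

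### 6.1 Two Reductions

**Upper bounds.** Let $N_\pm$ be independent Poisson variables with means $m(1\pm t/\sqrt m)/2$. Put
$$n=N_++N_-,\qquad T=\frac{N_+-N_-}{\sqrt m},\qquad V_\xi=\Big(1+\frac\xi{\sqrt m}\Big)^{N_+}\Big(1-\frac\xi{\sqrt m}\Big)^{N_-}.$$
The Poisson generating function gives, for complex $\xi$ and $\xi'$,
$$E_tV_\xi=e^{\xi t},\qquad E_tV_\xi V_{\xi'}=e^{(\xi+\xi')t+\xi\xi'}.\tag{1}$$
The variable $T$ has mean $t$ and variance one. For real $\xi$, we have $\log E_te^{\xi(T-t)}\le m(e^{|\xi|/\sqrt m}-1-|\xi|/\sqrt m)$. Hence
$$P_t(|T-t|\ge u)\le\begin{cases}2e^{-u^2/4},&0\le u\le2\sqrt m,\\ 2e^{-(1-o(1))u^2/2},&0\le u=o(\sqrt m).\end{cases}\tag{2}$$

In upper bounds we write $\mu=\sqrt{(1-3\epsilon)S}$.

**Lemma 6.1.** *Suppose that, for all $m\ge\ell^2/2$ and $\mu\le t\le\sqrt m$,*
$$|tE_tg-1|\le b\le1,\qquad E_tg^2+t^2\operatorname{Var}_tg\le v.$$
*If $|g|\le K$, the estimator of Definition 3.1 has risk at most $C\{b^2+v/K+1/(K\ell^2)\}$. Without the bound on $g$, the same holds after clipping $\hat\theta$ to $[-2,2]$.*

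*Proof.* Consider the event on which every arm count in both studies, and every $\hat\delta_A(x)$, is within a factor $1\pm\epsilon$ of its population value. By the Chernoff and Hoeffding bounds, its complement has probability at most $e^{-c\ell^2}$. On this event, the range checks in step 3 pass and $t_x=\sqrt{m_x}\,\delta_B(x)\ge\mu$. The Poisson draws are then infeasible with probability at most $e^{-c\ell^2}$, and the loss from returning zero is at most $4$. We may therefore analyze the procedure with an unlimited supply of subjects in step 2(c).

Condition on study A and on the arm counts. The counts $N_\pm$ then have the Poisson law above, with $(m,t)=(m_x,t_x)$. The variables $\hat\beta_x=\sqrt{m_x}\,g_x\hat\gamma_x$ are independent. Also $\sqrt{m_x}\,\hat\gamma_x$ is independent of $g_x$, with mean $\beta(x)t_x$ and variance at most $C$. Since $|\beta|\le2$, each $\hat\beta_x$ has bias at most $2b$ and variance at most $Cv$. Thus $\sum_x\hat q(x)\{\hat\beta_x-\beta(x)\}$ has second moment at most $4b^2+Cv/K$.

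Next,
$$\sum_x\hat q\beta-\theta=\frac{\sum_x\{\hat p_A(\hat\delta_A-\delta_A)+(\hat p_A-p_A)\delta_A\}(\beta-\theta)}{\sum_x\hat p_A\hat\delta_A}.$$
The first terms in braces are independent and centered given the counts, and the second form a centered sample mean. On our event, the second moment is therefore at most $C\sum_xq^2/(n_A\delta_A^2)\le C/(K\ell^2)$.

Off the event, if the range checks pass, each $\hat\beta_x$ has conditional second moment at most $C(1+v)$ when $t_x\ge\mu$, and at most $CK^2\ell$ otherwise. After multiplication by $e^{-c\ell^2}$, this is absorbed in the stated bound. For the clipped estimator the loss is bounded, so no bound on $g$ is needed. ∎

**Lower bounds.** Here we write $\mu=\sqrt S$ and $m=N_B/K$. In both studies let $X$ be uniform and $Z$ an independent fair coin. In study A let $D=Z$. In study B let $Y\in\{-1,1\}$ be independent of $D$ given $(X,Z)$, with
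$$P(D=Z\mid x,Z)=\frac{1+\delta_x}2,\qquad E[Y\mid x,Z]=\frac{(2Z-1)\beta_x\delta_x}2,\qquad\delta_x=\frac{t_x}{\sqrt m}.$$
We take $|\beta_x|\le1$ and $\mu\le t_x=O(\sqrt\ell)$.

These laws satisfy $P(Y=y,D=d\mid x,Z=d)\ge P(Y=y,D=d\mid x,Z=1-d)$. Assign the right sides to always-takers ($d=1$) and never-takers ($d=0$), and assign the differences to compliers. This realizes Assumption 1. The laws thus lie in $\mathcal P$, and $\theta=K^{-1}\sum_x\beta_x$.

Taking every $t_x=\mu$ and a common $\beta_x=\pm c/\sqrt{KS}$ gives two experiments with Kullback–Leibler divergence $O(c^2)$. By Le Cam's two-point bound,
$$R\ge c/(KS)\quad\text{whenever }KS\ge1.\tag{3}$$

Now fix a weighting estimator with finite worst-case risk $r$, and put $g_x=Kw_x/\sqrt m$. It is $\Lambda$-bounded exactly when every $|g_x|\le\Lambda/\mu$. Draw the $t_x$ independently from the uniform law $\nu$ on $[\mu,(M+1)\mu]$, where $M$ is a large constant.

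Choose a stratum uniformly at random. Let $g$ be its $g_x$, and define $N_\pm,n,T,V_\xi$ from all of its subjects. Let $E_t$ denote expectation when its parameter is set to $t$ and the others are drawn from $\nu$. The counts are now multinomial. Their generating function at positive arguments is at most the Poisson one, so (2) still holds. The likelihood ratio of the $(X,Z,D)$ data against $t=0$ is $V_t$. Hence the polynomials
$$G(z)=E_0[gV_z],\qquad F(z)=1-zG(z)$$
satisfy $G(t)=E_tg$.

**Lemma 6.2.** *With the convention $0/0=0$, we have $\int|F|\,d\nu\le\sqrt r$ and $\int E_t[g^2m/n]\,d\nu(t)\le Kr$.*

*Proof.* Given the $(X,Z,D)$ data and the randomization, $\hat\theta$ has mean $W_0+K^{-1}\sum_xg_xt_x\beta_x$. The law of the weights does not depend on $\beta$. Choosing $\beta_x=\pm\operatorname{sign}F(t_x)$ therefore gives mean error $EW_0\mp\int|F|\,d\nu$. One of these two values has modulus at least $\int|F|\,d\nu$, which proves the first claim.

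The conditional variance is at least $\frac34\sum_{i\in B}W_i^2$. In a stratum of size $n$, Cauchy–Schwarz gives $\sum W_i^2\ge4w_x^2/n$. Summing over strata proves the second claim. ∎

For $0<h\le\mu$, put $F_h(z)=h^{-1}\int_0^hF(z+s)\,ds$. Then
$$|F_h(t)|\le\frac{M\mu}h\int|F|\,d\nu\qquad(\mu\le t\le M\mu).\tag{4}$$

### 6.2 Proof of Theorem 3.1

Both parts use one function. For $\tau>0$ and $\operatorname{Re}p>0$, let
$$\psi(p)=\frac1{2\pi}\int_{\mathbb R}\frac{p\min(\xi^2,\tau^2)}{p^2+\xi^2}\,d\xi=\frac{p\tau+(\tau^2+p^2)\arctan(p/\tau)}\pi-\frac{p^2}2.$$
It is analytic and extends continuously to the imaginary axis. Its real part is a nonnegative Poisson integral, with
$$\operatorname{Re}\psi(i\eta)=\tfrac12\min(\eta^2,\tau^2).$$
Expanding at zero and scaling by $\tau$ gives $|\psi(p)-2\tau p/\pi|\le C|p|^2$ on $[-i\tau,i\tau]$.

**Part (a).** By (3), it suffices to rule out $r\le e^{-\tau^2S}$ along a subsequence, for each fixed $\tau>\pi/2$.

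For $|a|<1$ and real $b$,
$$\frac{|1+a+ib|+|1-a-ib|}2\le1+\frac{b^2}{2(1-a^2)}.$$
Under $E_0$, the count $n$ is binomial with mean $m$, and each subject has $D=Z$ with probability $1/2$. Consequently, for $|\operatorname{Re}z|<\sqrt m$,
$$|G(z)|\le\frac\Lambda\mu E_0|V_z|\le\frac\Lambda\mu\exp\Big[\frac{(\operatorname{Im}z)^2}{2\{1-(\operatorname{Re}z)^2/m\}}\Big].$$
Take $h=\mu/\Lambda$, so that $F_h(0)\ge1/2$. By (4) and Lemma 6.2, the subharmonic function $U(z)=S^{-1}\log|F_h(\mu z)|^2$ satisfies
$$U(0)\ge-o(1),\qquad U\le-\tau^2+o(1)\ \text{ on }[1,M],\qquad U(z)\le(\operatorname{Im}z)^2+o(1).\tag{5}$$
The last bound is uniform on bounded sets.

Consider the map
$$\zeta(p)=1-\psi'(p)=1-\frac2\pi\int_0^\tau\frac{s^2\,ds}{p^2+s^2}=1-\frac{2\tau}\pi+p-\frac{2p}\pi\arctan\frac p\tau.$$
It is continuous on the closed right half-plane, including infinity, except at $\pm i\tau$. At those two points its real part tends to $+\infty$ and its imaginary part stays bounded. Hence $|\operatorname{Im}\zeta|\le C_1$ and $\operatorname{Re}\zeta\ge-C_1$, with $C_1$ depending only on $\tau$.

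For $|\eta|<\tau$ we have $\operatorname{Im}\zeta(i\eta)=\eta$. For $|\eta|>\tau$, the value $\zeta(i\eta)$ is real and exceeds one. Since $\zeta(0)=1-2\tau/\pi<0$ and $\zeta(\infty)=1$, there is $p_0>0$ with $\zeta(p_0)=0$.

Let $H$ be the Poisson integral of the boundary function equal to $\eta^2$ for $|\eta|<\tau$ and to $-\tau^2$ otherwise. For $p>0$,
$$H(p)=\frac2\pi\Big\{p\tau-p^2\arctan\frac\tau p-\tau^2\arctan\frac p\tau\Big\},\qquad H'(p)=\frac{4p}\pi\Big\{\frac{p\tau}{p^2+\tau^2}-\arctan\frac\tau p\Big\}<0.$$
As $H(0+)=0$, we get $H(p_0)<0$.

By (5), the inequality
$$U\circ\zeta\le H+\frac{(C_1^2+\tau^2)(\operatorname{Re}\zeta+C_1)}M+o(1)$$
holds on the boundary of $\{\operatorname{Re}p>0,\ \operatorname{Re}\zeta(p)<M\}$. By the maximum principle it holds at $p_0$. If $M$ was chosen large enough in terms of $\tau$, then $U(0)\le H(p_0)/2+o(1)$. This contradicts (5).

**Part (b).** We start from a trimmed reciprocal and correct its bias. Fix a smooth function $g_0$ that equals $1/u$ for $u\ge\epsilon$ and for $u\le-6$, and is positive on $[-5,\infty)$. Then $f(u)=1-ug_0(u)$ is smooth, is supported in $[-6,\epsilon]$, and has $f(0)=1$. Write $f(u)=\int\hat f(\xi)e^{i\xi u}d\xi$. Put
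$$\tau=\frac\pi2\cdot\frac{1-\epsilon}{1+\epsilon}\,\mu,\qquad\Theta(\eta)=\exp\{-(1+\epsilon)\psi(-i\eta)-i(1-\epsilon)\mu\eta\}.$$
For real $\eta$ we have $|\Theta(\eta)|=\exp\{-(1+\epsilon)\min(\eta^2,\tau^2)/2\}$. The linear terms in the exponent cancel, so $|\Theta(\eta)-1|\le C\eta^2$ for $|\eta|\le\tau$. Define
$$c_*=\int_{-\tau}^\tau\mu\hat f(\mu\eta)\Theta(\eta)\,d\eta,\qquad J(\eta)=-i\int_0^\eta V_{is}\,ds,\qquad\tilde g=\frac1{c_*}\int_{-\tau}^\tau\mu\hat f(\mu\eta)\Theta(\eta)J(\eta)\,d\eta.$$
Both $c_*$ and $\tilde g$ are real by conjugate symmetry. Since $\hat f$ decays faster than any power, $c_*=1+O(\mu^{-2})$.

*Bias.* By (1),
$$1-tE_t\tilde g=\frac1{c_*}\int_{-\tau}^\tau\mu\hat f(\mu\eta)\Theta(\eta)e^{i\eta t}\,d\eta.$$
The integrand is analytic in the upper half-plane, where its modulus is at most $C\mu(1+\mu|\eta|)^{-2}e^{(\mu-t)\operatorname{Im}\eta}$. For $t\ge\mu$, its integral over the whole real line therefore vanishes. Bounding the part with $|\eta|>\tau$ gives
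$$|1-tE_t\tilde g|\le Ce^{-\tau^2/2}.\tag{6}$$

*Size and sign.* Suppose $n\le(1+\epsilon)m$, so that $|T|\le2\sqrt m$. Write $V_{is}=e^{iTs}a(s)$, where
$$a(s)=(1+s^2/m)^{n/2}\exp[iT\{\sqrt m\arctan(s/\sqrt m)-s\}].$$
Then $a(0)=1$, and $|a'(s)|\le4|s|/|\Theta(\eta)|$ for $|s|\le|\eta|\le\tau$. Let $J_0(\eta)=-i\int_0^\eta e^{iTs}ds$. Direct integration and integration by parts give, respectively,
$$|\Theta|\,|J-J_0|\le2|\eta|^3,\qquad|T|\,|\Theta|\,|J-J_0|\le4\eta^2.$$
Since $|J_0|\le\min(|\eta|,2/|T|)$, it follows that
$$(\mu+|T|)\,|\Theta J-J_0|\le C\eta^2(1+\mu|\eta|).$$
Also $\int_{\mathbb R}\mu\hat f(\mu\eta)J_0(\eta)\,d\eta=\mu^{-1}g_0(T/\mu)$. Integrating the last bound, and using the decay of $\hat f$ for $|\eta|>\tau$, we obtain
$$|\tilde g-\mu^{-1}g_0(T/\mu)|\le\frac C{\mu^2(\mu+|T|)}.\tag{7}$$
In particular $|\tilde g|\le C/\mu$. Since $g_0(u)\ge c/(1+|u|)$ for $u\ge-5$, the function
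$$g=\tilde g\,\mathbf 1\{n\le(1+\epsilon)m,\ T\ge-5\mu\}$$
satisfies $0\le g\le C/\mu$ for large $\mu$. The resulting estimator is thus nonnegative and $\Lambda$-bounded for a constant $\Lambda$.

*Truncation and variance.* By (1) and Minkowski's inequality, $(E_t\tilde g^2)^{1/2}\le C/\mu$. Also $P_t\{n>(1+\epsilon)m\}\le e^{-cm}$. Together with (2), these give
$$tE_t|g-\tilde g|\le Ct\{e^{-(t+5\mu)^2/4}+e^{-cm}\}\le Ce^{-\tau^2/2}.$$
So (6) also holds for $g$.

If $n\le(1+\epsilon)m$ and $|T-t|\le t/2$, then (7) gives $|g-1/t|\le2|T-t|/t^2+C/(\mu^2t)$. The complementary event has probability at most $2e^{-t^2/16}+e^{-cm}$, and on it $|g-1/t|\le C/\mu$. Hence $t^2E_t(g-1/t)^2\le C/\mu^2$.

Lemma 6.1 now applies with $b=Ce^{-\tau^2/2}$ and $v=C/S$. Since $\tau^2/S\to\pi^2/4$ as $\epsilon\to0$, part (b) follows. ∎

### 6.3 Proof of Theorem 4.1

**Lower bound.** Fix a small $\epsilon$. Put $y=(1+\epsilon)\sqrt{2L}$ and $\bar y=(1+\epsilon)y$. The hypotheses give $\mu y\to\infty$ and $\mu=o(y)$. Suppose a nonnegative $\Lambda$-bounded estimator has $\sqrt r\le e^{-\alpha\mu\bar y}$ along a subsequence, with $\alpha>0$ fixed. We show that $\alpha\le(1+\epsilon)\pi/2$, which suffices.

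Let $\mathcal E=\{n\le2m,\ |T|\le y\}$. By (2) and a binomial tail bound, $E_t[(1+n/m)\mathbf 1_{\mathcal E^c}]\le Ce^{-(1+\epsilon)L}$ on the support of $\nu$. It follows that
$$\int tE_t[g\mathbf 1_{\mathcal E^c}]\,d\nu\le e^{-cL}.$$
For $\Lambda\le K$ this uses $g\le\Lambda/\mu$. For $\Lambda>K$ it uses Cauchy–Schwarz and Lemma 6.2.

Redefine $G$ and $F$ with $g\mathbf 1_{\mathcal E}$ in place of $g$. Since $\mu\bar y=o(L)$, we still have $\int|F|\,d\nu\le2e^{-\alpha\mu\bar y}$. On $\mathcal E$, for real $|u|\le(M+1)\mu$ and real $s$,
$$|\partial_u\log V_u|=\Big|\frac{mT-nu}{m-u^2}\Big|\le\bar y,\qquad|V_{u+is}|\le V_ue^{2s^2}.$$
Because $g\ge0$, these bounds pass to $G$:
$$|G'(u)|\le\bar yG(u),\qquad|G(u+is)|\le G(u)e^{2s^2}.\tag{8}$$

Take $h=1/(11\bar y)$. By (4), $|F_h|\le e^{-(\alpha-o(1))\mu\bar y}$ on $[\mu,M\mu]$. On $[0,11h]$, the function $G$ varies by a factor of at most $e$. Hence
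$$1-F_h(10h)\ge(20/e)\{1-F_h(0)\},$$
and $|F_h|$ cannot be below $1/2$ at both $0$ and $10h$.

Let $u_0$ be the largest point of $[0,\mu]$ with $|F_h(u_0)|\ge1/2$. For $u\in[u_0,M\mu]$,
$$3/2\ge1-F_h(u)\ge hG(u)/(2e),$$
so $G(u)\le100\bar y$. By (8), $G\le C\bar ye^{\epsilon\mu\bar y}$ on $[u_0-\epsilon\mu,\,M\mu+h]$.

Define the subharmonic function
$$U(z)=\frac{\log|F_h(u_0-\epsilon\mu+\mu z)|}{\mu\bar y}.$$
By (8) and $\mu^2=o(\mu\bar y)$, we have $U\le\epsilon+o(1)$ on the half-disc $\{\operatorname{Re}z\ge0,\ |z|\le M-1\}$. We also have $U\le-\alpha+o(1)$ on the slit $[1+\epsilon,M-1]$, and $U(\epsilon)\ge-o(1)$.

Let $\omega$ be the harmonic measure of the slit, seen from $\epsilon$ in the slit half-disc. As $M\to\infty$, it tends to the value for the slit half-plane, which is $\frac2\pi\arcsin\frac\epsilon{1+\epsilon}$. We may therefore fix $M$ in advance so that $\omega\ge2\epsilon/\{\pi(1+\epsilon)\}$. The maximum principle gives $0\le\epsilon-\alpha\omega+o(1)$, and so $\alpha\le(1+\epsilon)\pi/2$.

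**Upper bound.** We need a nonnegative mixture of exponentials that approximates $1/t$.

**Lemma 6.3.** *As $\rho\to\infty$, there are measurable functions $h_\rho:[0,\rho]\to[0,2]$ such that*
$$\sup_{t\ge1}\Big|1-t\int_0^\rho h_\rho(s)e^{-st}ds\Big|\le\exp\{-(\pi/2-o(1))\rho\}.$$

*Proof.* For large real $k$, put $\vartheta_j=\pi(j-\frac12)/k$ and $t_j=\cosh\vartheta_j$. Since $\int_0^\infty\operatorname{sech}u\,du=\pi/2$, we have $2\sum_{j\ge1}1/t_j\le k+2$. Let
$$\mathcal B(z)=\prod_{j\ge1}\frac{t_j-z}{t_j+z}.$$
For $t=\cosh\vartheta$, we have $|\mathcal B(t)|=\prod_{j\in\mathbb Z}|\tanh\{(\vartheta_j-\vartheta)/2\}|$. The function $-\log\tanh(u/2)$ decreases on $(0,\infty)$ and has integral $\pi^2/4$. Comparing the sum with the integral gives
$$\sup_{t\ge1}|\mathcal B(t)|\le\exp\Big\{\frac{2k}\pi\int_{\pi/k}^\infty\log\tanh\frac u2\,du\Big\}=e^{-(\pi/2-o(1))k}.\tag{9}$$

Let $\varphi(s)=\sum_{j=1}^Jc_je^{-t_js}$ have real coefficients. Put $\Psi(z)=\sum_{j=1}^Jc_j/(t_j-z)$, and let $\mathcal B_J$ be the partial product of $\mathcal B$. On the imaginary axis, $|\Psi|\le\|\varphi\|_{L^1(0,\infty)}$. The product $\mathcal B_J\Psi$ is bounded and analytic in the right half-plane, so it obeys the same bound there.

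Fix $\sigma\in(0,1)$. On the two rays $z=\sigma+u(\sigma\pm i)$, $u\ge0$, we have $|t_j-z|^2\ge t_j^2(1-\sigma)^2/(1+\sigma^2)$. Hence
$$-\log|\mathcal B_J(z)|\le\sum_{j=1}^J\frac{2t_j\operatorname{Re}z}{|t_j-z|^2}\le k_1\operatorname{Re}z,\qquad k_1=\frac{(k+2)(1+\sigma^2)}{(1-\sigma)^2}.$$
By the residue theorem, $\varphi(s)$ is the integral of $\Psi(z)e^{-sz}/(2\pi i)$ along these rays, suitably oriented. Put $k_2=k_1+C_\sigma$. For a sufficiently large constant $C_\sigma$,
$$\int_{k_2}^\infty|\varphi|\le\|\varphi\|_1\frac{\sqrt{1+\sigma^2}}{\pi\sigma}\int_\sigma^\infty e^{-C_\sigma u}\frac{du}u\le\frac12\|\varphi\|_1.$$
Thus $\int_{k_2}^\infty|\varphi|\le\int_0^{k_2}|\varphi|$.

By the Hahn–Banach theorem, the functional $\varphi\mapsto-\int_{k_2}^\infty\varphi$ extends to $L^1[0,k_2]$ with norm at most one. It is represented by a real function $\chi$ with $|\chi|\le1$. Extend $\chi$ by the value one on $(k_2,\infty)$. Its Laplace transform $\hat\chi$ then vanishes at every $t_j$.

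In the right half-plane, $|z\hat\chi(z)/(1+z)|\le1+k_2$. Dividing out the zeros gives $|\hat\chi(t)|\le2(1+k_2)|\mathcal B(t)|$ for $t\ge1$.

Choose $k$ so that $\rho=k_2+1$. Put $h_\rho=1$ on $[0,1]$ and $h_\rho(s)=1-\chi(s-1)$ afterwards. The error in the lemma equals $te^{-t}|\hat\chi(t)|$. Apply (9), and let $\sigma\to0$ slowly. ∎

Now take $y=(1-\epsilon)\sqrt{2L}$ and $\Gamma=e^{(1-\epsilon)L}$, and define
$$\tilde g=\int_0^yh_{\mu y}(\mu s)V_{-s}\,ds,\qquad g=\min(\tilde g,\Gamma).$$
Since $y=o(\sqrt m)$, we have $0\le g\le\Gamma\le K$. The stratum weights are at most $C\mu\Gamma\bar w\le\Lambda\bar w$. By (1) and Lemma 6.3,
$$|1-tE_t\tilde g|\le e^{-(\pi/2-o(1))\mu y}\qquad(t\ge\mu).$$

For $p=1+\epsilon$ and $0\le s\le y$, the Poisson generating function gives
$$E_tV_{-s}^p\le\exp\{-pst+(1+o(1))p\epsilon s^2/2\}.$$
By Minkowski's inequality,
$$tE_t(\tilde g-g)\le t\Gamma^{-\epsilon}E_t\tilde g^p\le C\mu^{-\epsilon}\exp[-\{\epsilon^3(1-\epsilon)-o(1)\}L]\le e^{-cL}.$$

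For $t\le y$, we have $E_tg^2\le\Gamma E_t\tilde g\le2\Gamma/t$. For $t>y$, (1) gives $(E_tV_{-s}^2)^{1/2}\le e^{-st/2}$, and so $E_tg^2\le16/t^2$. We may thus take $v=C\Gamma(y+1/\mu)$, for which $v/K\le e^{-cL}$.

Since $\mu y=o(L)$, Lemma 6.1 bounds the risk by $e^{-(\pi-o(1))\mu y}$. Letting $\epsilon\to0$ completes the proof. ∎

### 6.4 Proof of Theorem 4.2

**Upper bound.** Put $\lambda=2\{(1-\epsilon)\ell/3\}^{3/4}$ and $b=1/\cosh(\lambda\sqrt\mu)$. Define
$$F(z)=b\cos(\lambda\sqrt{z-\mu}),\qquad G(z)=\{1-F(z)\}/z.$$
Both are entire of exponential type zero, and $|F|\le b$ on $[\mu,\infty)$. With $\mathcal G(\xi)=\sum_jG^{(j)}(0)\xi^{-j-1}$, set
$$g=\frac1{2\pi i}\oint_{|\xi|=1}V_\xi\,\mathcal G(\xi)\,d\xi.$$
This is real. By (1), $E_tg=G(t)$ and
$$E_tg^2=\sum_{j\ge0}\frac{G^{(j)}(t)^2}{j!}=\frac1\pi\int_{\mathbb C}|G(z)|^2e^{-|z-t|^2}d^2z.$$

Let $t\ge\mu$ and $u=|z-t|$. Then $|\operatorname{Im}\sqrt{z-\mu}|\le\sqrt u$. Using the maximum principle when $|z|<1$, we get
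$$(1+t)|G(z)|\le2(1+u)\big(1+be^{\lambda\sqrt{u+2}}\big).$$
Since $\max_u(2\lambda\sqrt u-u^2)=(1-\epsilon)\ell$, we may take $v=C+b^2K^{1-\epsilon+o(1)}$. Lemma 6.1 gives risk at most $C(1/K+e^{-2\lambda\sqrt\mu})$. Taking $\epsilon$ small gives the claimed bound.

**Lower bound.** In the submodel of Section 6.1, take $\beta_x=\mu/t_x$ with $t_x\in[\mu,2\sqrt\ell]$. The law of $Y$ given $(X,Z,D)$ then does not depend on the parameters.

We use two classical facts [11; 16, §2.11]. First, the best uniform error in approximating $1/t$ on $[a,a']\subset(0,\infty)$ by polynomials of degree $J$ is
$$\frac{a'-a}{2aa'}\Big(\frac{\sqrt{a'}-\sqrt a}{\sqrt{a'}+\sqrt a}\Big)^J.$$
Second, there are two probability laws on that interval with equal first $J$ moments whose means of $1/t$ differ by twice this error.

Take $J=\lceil60\ell\rceil$, and draw the $t_x$ independently from one law or the other. The two prior means of $\theta$ differ by
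$$\Delta\ge\tfrac12\exp(-CS^{1/4}\ell^{3/4}),$$
and both prior variances are at most $1/K$.

Give study B a Poisson sample size of mean $2N_B$, which exceeds $N_B$ with probability tending to one. The strata are then independent. Their likelihood ratios against $t=0$ are $V_t$, and now $E_0V_tV_{t'}=e^{2tt'}$. By Cauchy–Schwarz, the squared $L^1$ distance between the two mixtures in one stratum is at most $\sum_{j>J}(8\ell)^j/j!\le K^{-60}$. The full mixtures are therefore at total variation distance $o(1)$.

If $\Delta\ge20K^{-1/2}$, Chebyshev's inequality and the usual reduction to testing give $R\ge c\Delta^2$. Otherwise $S^{1/4}\ell^{3/4}\ge c\ell$, and (3) gives the result after enlarging $C$. ∎

### 6.5 Proof of Corollary 4.3

The model shrinks as $S$ increases. Sufficiency follows from the three upper bounds, with Theorem 4.1 applied at $\min(S,1)$ and $\Lambda=\infty$.

For necessity, suppose the risk tends to zero while the quantity in the table stays bounded along a subsequence. Increase $S$ to $S'$ so that this quantity diverges. By making it diverge slowly enough, the corresponding lower bound tends to zero more slowly than the supposed risk, a contradiction. In the bounded case the cap becomes $\Lambda\sqrt{S'/S}$, whose logarithm is $o(S')$, so Theorem 3.1(a) applies. ∎
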